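# Geodesically Convex Polynomials over Symmetric Positive Definite Matrices with the Alpha-Procrustes Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which functions on the $n\times n$ symmetric positive definite (SPD) matrices are limits of polynomials that are geodesically convex under the Alpha-Procrustes metric $\mathrm{AP}_\alpha$. We answer this question for every real $\alpha$ and every $n\ge2$. The metrics with $\alpha\ne0$ are all isometric up to scale, but the answer changes exactly at $\alpha=0,\frac14,1,2,\dots,n$.

In particular, a geodesically convex polynomial can have an isolated SPD minimizer if and only if $\alpha\ge n$. In that range, any minimizer can be prescribed, and every geodesically convex function is a limit of geodesically convex polynomials. For $\frac14\le\alpha<n$, the limits are the geodesically convex functions that do not decrease when more than $\alpha$ eigenvalues are dilated by a common factor. For $0<\alpha<\frac14$, they must also be orthogonally invariant on the singular matrices. For $\alpha\le0$, they are the geodesically convex functions that are bounded above on bounded sets.

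## 1 Introduction

Many objectives over SPD matrices are polynomials in the matrix entries, as in least squares, trace regression and linear matrix equations. Global guarantees for Riemannian algorithms usually require geodesic convexity, which depends on the metric.

The Alpha-Procrustes (AP) family [2] contains the Log-Euclidean metric ($\alpha=0$) and the Bures–Wasserstein (BW) metric ($\alpha=\frac12$). Zhou, Yano and Sugiyama [1] showed that $\alpha=1$ preserves the Hessian condition number at a minimizer up to a factor of two. They also showed that, for $\alpha\neq0$, a function $h$ is BW-convex exactly when $h(P^{2\alpha})$ is $\mathrm{AP}_\alpha$-convex. This transfer changes the objective and does not preserve polynomials. It therefore leaves open how much geodesic convexity is available to polynomial objectives for a given $\alpha$.

Earlier work provides examples and local results. Han et al. [3] list BW-convex functions, and Altschuler et al. [4] show that $\sqrt{\lambda_{\min}}$ is BW-concave. Luo and García Trillos [5] prove geodesic convexity of factorized objectives near a minimizer. Wang and Ye [6] study polynomials on Euclidean space that are convex for some connection. Heinz [7] proves a Weierstrass theorem for quasiconvex functions of matrices, where there is no obstruction. We know of no earlier description of the closure of the geodesically convex polynomials for any AP metric, including BW.

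In this work, we give that description for the whole family. Our contributions are the following.

1. We classify the locally uniform limits of $\mathrm{AP}_\alpha$-convex polynomials for all $\alpha\in\mathbb R$ (Theorem 5).
2. We show that $\alpha\ge n$ is necessary and sufficient both for a convex Weierstrass theorem and for the existence of a convex polynomial with an isolated SPD minimizer (Corollary 10).
3. We show that, for every $\alpha$, a strongly convex objective with an SPD minimizer loses geodesic convexity once its sublevel set reaches rank $n-2$ (Proposition 12).

The approximation uses Richberg's gluing method [9] and a smoothing theorem of Greene and Wu [10]. Restoring convexity with a term of high degree is also a known device; compare [7, 8]. The new work is at the singular matrices, where polynomials need not be smooth in the coordinates that straighten the geodesics.

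Section 2 reviews the geodesics, and Section 3 studies boundary values. Section 4 states the classification and proves necessity. Section 5 proves sufficiency, and Section 6 gives the implications for optimization.

## 2 Geodesics of the Alpha-Procrustes Geometry

Throughout, $n\ge2$. We write $\mathrm{Sym}_{++}$ for the SPD cone, $\mathrm{Sym}_+$ for its closure in $\mathrm{Sym}(n)$, and $\|\cdot\|$ for the Frobenius norm. The eigenvalues of $P$ are $\lambda_1\ge\dots\ge\lambda_n$. Positive constants $c,C$ may change from line to line.

For $\alpha\ne0$, put $\Sigma=P^{2\alpha}$. By [1, 2], the geodesics through $P$ are
$$
P(t)=\big((I+tS)\Sigma(I+tS)\big)^{1/(2\alpha)},\qquad S\in\mathrm{Sym}(n),\quad I+tS\succ0. \tag{1}
$$
In terms of factors $Y$ with $YY^\top=\Sigma$, these are the segments $(1-t)Y_0+tY_1$ with $Y_0^\top Y_1\in\mathrm{Sym}_{++}$. We write $f[Y]=f((YY^\top)^{1/(2\alpha)})$. For $\alpha=0$, the geodesics are $P(t)=\exp(\log P+tS)$. Primes denote derivatives along these curves at $t=0$.

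A function is *$\mathrm{AP}_\alpha$-convex* if it is convex along all geodesics in $\mathrm{Sym}_{++}$. This is a local property, and it holds whenever $f[Y]$ is convex in $Y$. Finite geodesically convex functions on a Riemannian manifold are continuous and have subgradients [11]. We use freely the Daleckiĭ–Kreĭn formulas, which express derivatives of matrix functions by divided differences.

We first record two families of examples.

**Lemma 1 (Traces of powers).** *If $k>\alpha>0$, then*
$$c\operatorname{tr}(SP^kS)\le(\operatorname{tr}P^k)''\le C\operatorname{tr}(SP^kS).$$
*If $\alpha\le0$, then $(\operatorname{tr}P)''\ge c\lambda_n\|S\|^2$.*

*Proof.* Let $\alpha\neq0$ and $\Sigma=\operatorname{diag}(x)$. Since $\Sigma'=S\Sigma+\Sigma S$ and $\Sigma''=2S\Sigma S$, a scalar function $h$ with derivative $\dot h$ satisfies
$$
(\operatorname{tr}h(\Sigma))''=\sum_{i,l}\Big[\frac{\dot h(x_i)-\dot h(x_l)}{x_i-x_l}(x_i+x_l)^2+\dot h(x_i)x_l+\dot h(x_l)x_i\Big]S_{il}^2. \tag{2}
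$$
For $h(x)=x^p$ with $p=k/(2\alpha)$, the bracket is $pB(x_i,x_l)$, where $B$ is symmetric, homogeneous of degree $p$, and
$$B(1,y)=\frac{1+3y-3y^p-y^{p+1}}{1-y},\qquad 0<y<1.$$
This expression is bounded in $y$ when $p>0$. It is increasing and concave in $p$, and equals $(1-\sqrt y)^3/(1-y)$ at $p=\frac12$ and $1+y$ at $p=1$. Hence $B(1,y)\ge\min(1,2p-1)$ for $p>\frac12$, which proves the first claim.

For $p<0$, we have $y^p\ge1$ and thus $B(1,y)\le-2y^p$. This gives the second claim for $\alpha<0$. For $\alpha=0$, the coefficient of $S_{il}^2$ is the logarithmic mean of $\lambda_i$ and $\lambda_l$. ∎

For $1\le k\le n$, let $D_k=\lambda_{n-k+1}\cdots\lambda_n$ and $\Gamma_k=D_k^{\alpha/k}$. The next lemma interpolates between the result of [4] ($k=1$) and Minkowski's determinant inequality ($k=n$).

**Lemma 2 (Products of the smallest eigenvalues).** *For $\alpha>0$, the function $\Gamma_k$ is $\mathrm{AP}_\alpha$-concave. Consequently, so is $D_k$ when $k\le\alpha$.*

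*Proof.* Let the columns of $E$ be orthonormal eigenvectors for the $k$ smallest eigenvalues, and put $T=I+tS$. Compress $T\Sigma T$ to the range of $T^{-1}E$. By interlacing,
$$\Gamma_k(P(t))^{2k}\le\frac{\det(E^\top\Sigma E)}{\det(E^\top T^{-2}E)}.$$
We have $E^\top T^{-2}E\succeq(E^\top T^{-1}E)^2$ and $E^\top T^{-1}E\succeq(E^\top TE)^{-1}$. Therefore
$$\Gamma_k(P(t))\le\Gamma_k(P)\det(E^\top TE)^{1/k}\le\Gamma_k(P)\Big(1+\frac tk\operatorname{tr}E^\top SE\Big).$$
Thus $\Gamma_k$ has an upper supporting line at each point of each geodesic. ∎

## 3 Geodesically Convex Functions at Singular Matrices

In this section, $\alpha>0$ and $f$ is $\mathrm{AP}_\alpha$-convex. We extend $f$ to $\mathrm{Sym}_+$ by taking lower limits from $\mathrm{Sym}_{++}$. The extension is lower semicontinuous, and the subgradient inequality at $I$ excludes the value $-\infty$.

The rank condition below is the uniqueness condition for BW geodesics from [13].

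**Lemma 3 (Boundary segments).** *Suppose that $Y_0^\top Y_1\in\mathrm{Sym}_+$ has the same rank as $Y_0$ or as $Y_1$. Then, for $0<t<1$,*
$$f[(1-t)Y_0+tY_1]\le(1-t)f[Y_0]+tf[Y_1].$$

*Proof.* By symmetry, assume that $A=Y_0^\top Y_1$ has the same kernel as $Y_1$. Choose invertible $Y_i^\nu\to Y_i$ with $f[Y_i^\nu]\to f[Y_i]$, and orthogonal $U_\nu$ with $(Y_0^\nu)^\top Y_1^\nu U_\nu\in\mathrm{Sym}_{++}$. Along a subsequence, $U_\nu\to U$. Then $AU\in\mathrm{Sym}_+$ has square $A^2$, so $AU=A$ and $Y_1U=Y_1$. The geodesic segments from $Y_0^\nu$ to $Y_1^\nu U_\nu$ therefore converge to the given segment. Lower semicontinuity gives the claim. ∎

We use two consequences. First, for any orthogonal block decomposition, $s\mapsto f(A\oplus s^{1/\alpha}B)$ is convex on $[0,\infty)$.

Second, the set $\mathcal S_r$ of rank-$r$ matrices in $\mathrm{Sym}_+$ is the Riemannian quotient of the full-rank $n\times r$ factors $Z$ by $\mathrm O(r)$. Its geodesics are the images of $Z+tW$ with $Z^\top W$ symmetric [12]. Lemma 3 applies to short pieces of these geodesics, after padding the factors with zeros.

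For $P$ near a point of $\mathcal S_r$, let $\pi P\in\mathcal S_r$ be obtained by setting the $n-r$ smallest eigenvalues to zero.

**Lemma 4 (Boundary monotonicity).** *Suppose that $f$ is bounded above on bounded sets. Then $f$ is continuous on $\mathrm{Sym}_+$. Moreover, in any orthonormal basis and for any $A\succeq0$ of order $n-2$, the function $t\mapsto f(A\oplus\operatorname{diag}(t,0))$ is nondecreasing on $[0,\infty)$.*

*Proof.* The restriction of $f$ to $\mathcal S_r$ is finite and geodesically convex, hence continuous. Let $P\to P_0\in\mathcal S_r$, and put $B=P-\pi P$ and $s=\|B^\alpha\|$. For $0<s<1$,
$$f(P)\le(1-s)f(\pi P)+sf(\pi P+s^{-1/\alpha}B).$$
This gives upper semicontinuity at $P_0$, and hence continuity.

For $y\in\mathbb R^2$, let $\varphi(y)=f[A^\alpha\oplus(y\ \ 0)]$. Lemma 3 applies to any two vectors with positive inner product. Thus $\varphi$ is convex on every line missing the origin and, by continuity, on every line. Since $\varphi$ is even, it is nondecreasing along rays from the origin. ∎

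A similar perturbation of segments is used for displacement convexity in [14].

## 4 Limits of Geodesically Convex Polynomials

**Definition 1.** A function $f$ on $\mathrm{Sym}_{++}$ is *$k$-monotone* if $t\mapsto f(A\oplus tB)$ is nondecreasing on $(0,\infty)$ for every orthogonal decomposition into SPD blocks in which $B$ has order at least $k$. The block $A$ may be absent.

Thus $1$-monotone means nondecreasing in each eigenvalue, and $n$-monotone means nondecreasing along rays. For $k>n$, the condition is empty. For $\alpha>0$, we put
$$m=\lfloor\alpha\rfloor+1.$$

**Theorem 5 (Classification).** *A function $f:\mathrm{Sym}_{++}\to\mathbb R$ is a locally uniform limit of $\mathrm{AP}_\alpha$-convex polynomials if and only if it is $\mathrm{AP}_\alpha$-convex and satisfies the following condition.*

| Range | Condition |
|---|---|
| $\alpha\le0$ | $f$ is bounded above on bounded sets |
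| $0<\alpha<\frac14$ | $f$ is $1$-monotone, and $f(QPQ^\top)=f(P)$ for all singular $P\in\mathrm{Sym}_+$ and $Q\in\mathrm O(n)$ |
| $\frac14\le\alpha<n$ | $f$ is $m$-monotone |
| $\alpha\ge n$ | none |

Bounded sets are taken in the Frobenius norm. In the second row, $1$-monotonicity makes $f$ bounded above on bounded sets, so its boundary values are continuous by Lemma 4.

We begin with necessity, which holds for all smooth functions.

**Proposition 6 (Necessity).** *Every $\mathrm{AP}_\alpha$-convex $f\in C^\infty(\mathrm{Sym}(n))$ satisfies the condition in Theorem 5. So does every locally uniform limit on $\mathrm{Sym}_{++}$ of such functions.*

*Proof.* *The case $\alpha\le0$.* Let $P\preceq\lambda I$. The geodesic from $\lambda I$ through $P$ is affine in $P^\alpha$ or in $\log P$. It exists for all positive times and stays below $\lambda I$. A bounded convex function on a half-line is nonincreasing, so $f(P)\le f(\lambda I)$. This inequality passes to limits.

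*Monotonicity for $\alpha>0$.* Let $\varphi(\xi)=f(A\oplus\operatorname{diag}\xi)$, where $\xi\in\mathbb R^k$ and $k>\alpha$. We claim that the Taylor polynomial of $\varphi$ at $0$ of degree $\lfloor\alpha\rfloor$ is
$$\varphi(0)+\sum_ic_i\xi_i^\alpha,\qquad c_i\ge0,$$
where $c_i=0$ unless $\alpha$ is an integer. This is clear for $\alpha<1$, so let $\alpha\ge1$ and hence $k\ge2$.

Fix $i\ne l$ and $\xi\ge0$ with $\xi_i=\xi_l=0$. Lemma 4 and convexity in $t^\alpha$ give
$$0\le\varphi(\xi+te_i)-\varphi(\xi)\le Ct^\alpha,\qquad0\le t\le1.$$
Thus $\partial_i^a\varphi(\xi)=0$ for $1\le a<\alpha$, and $\partial_i^\alpha\varphi(\xi)\ge0$ if $\alpha$ is an integer. Differentiate the equalities in the remaining variables. It follows that a Taylor monomial that omits a variable has no exponent strictly between $0$ and $\alpha$. Every monomial of degree at most $\alpha<k$ omits a variable, which proves the claim.

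For $\xi>0$, the convex function $s\mapsto\varphi(s^{1/\alpha}\xi)$ now has initial slope $\sum_i c_i\xi_i^\alpha\ge0$. Hence $f$ is $m$-monotone. This property passes to limits.

*Invariance for $0<\alpha<\frac14$.* Put $p=1/(2\alpha)>2$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1},0)$ have rank $n-1$, and let $\Sigma=\Lambda^{2\alpha}+ye_ne_n^\top$ with $y\downarrow0$. Fix $i<n$, write $x=\lambda_i^{2\alpha}$, and set
$$h(t,s)=f\big(((I+S)\Sigma(I+S))^p\big),\qquad S=t(e_ie_n^\top+e_ne_i^\top)+se_ne_n^\top.$$
The Hessian of $h$ at $(0,0)$ is positive semidefinite. There $h_{tt}=O(1)$ because $p>2$, and $h_{ss}=O(y^p)$. Hence $h_{ts}=O(y^{p/2})=o(y)$.

On the other hand,
$$h_t(0,s)=2G_{in}(s)\,\big(x^p-y^p(1+s)^{2p}\big)\,\frac{x+y(1+s)}{x-y(1+s)^2},$$
where $G(s)=\nabla f(\Lambda+y^p(1+s)^{2p}e_ne_n^\top)$. Differentiating gives
$$h_{ts}(0,0)=6x^{p-1}\,\nabla f(\Lambda)_{in}\,y+o(y).$$
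Therefore $\nabla f(\Lambda)_{in}=0$. The same argument works in every orthonormal basis. So $Q\mapsto f(Q\Lambda Q^\top)$ is annihilated by the left-invariant vector fields associated with $e_ie_n^\top-e_ne_i^\top$, $i<n$. These generate $\mathfrak{so}(n)$, and $f$ is constant on the orbit of $\Lambda$.

Finally, let $f_\nu\to f$ be a convergent sequence of such functions, and put $g_\nu(s)=f_\nu(A\oplus s^{1/\alpha})$ with $A\succ0$ of order $n-1$. Convexity and monotonicity give
$$2g_\nu(s)-g_\nu(2s)\le g_\nu(0)\le g_\nu(s).$$
Letting $\nu\to\infty$ and then $s\to0$ shows that $f_\nu\to f$ on $\mathcal S_{n-1}$. Invariance follows there, and extends to all singular matrices by continuity. ∎

## 5 Construction of the Approximating Polynomials

We first approximate $f$ by a convex function of the form $\Phi\circ z$, where $\Phi$ is smooth and $z$ is a fixed list of polynomials. The list is chosen so that $\Phi$ can then be replaced by a polynomial.

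### 5.1 From smooth functions to polynomials

Write $A\lesssim B$ if $A\le C(1+\|P\|)^LB$ for some $C,L$ and all $P,S$.

**Definition 2.** A finite list $z=(z_i)$ of polynomials is *admissible* if there is an $\mathrm{AP}_\alpha$-convex polynomial $b$ such that $b\ge1+\operatorname{tr}P^k$ on $\mathrm{Sym}_+$ for some $k\ge1$, and
$$|z_i''|+(z_i')^2\lesssim b''\quad\text{for all }i.$$

**Lemma 7.** *Let $z$ be admissible, let $\Phi$ be smooth, and let $\rho>1$. Suppose that $(\Phi\circ z)''\ge0$ on $\{b<\rho\}\cap\mathrm{Sym}_{++}$. Then, on each compact subset $K$ of this set, $\Phi\circ z$ is a uniform limit of $\mathrm{AP}_\alpha$-convex polynomials.*

*Proof.* The set $X=\{b\le\rho\}\cap\mathrm{Sym}_+$ is compact. Approximate $\Phi$, with its first two derivatives, on $z(X)$ by a polynomial $\Pi$, and put $q=\Pi\circ z$. By the chain rule and admissibility, we can arrange that $|q-\Phi\circ z|\le\varepsilon$ and $q''\ge-\varepsilon b''$ where $b<\rho$. Globally, $|q''|\le Cb^Lb''$ for some $C,L$.

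Choose $\max_Kb<\rho_0<\rho$, and consider
$$q+\varepsilon b+(b/\rho_0)^\nu.$$
The last term has second derivative at least $\nu b^{\nu-1}\rho_0^{-\nu}b''$. For large integers $\nu$, this is at least $Cb^Lb''$ wherever $b\ge\rho$. The sum is then $\mathrm{AP}_\alpha$-convex everywhere, and its last term tends to zero uniformly on $K$. ∎

For $\alpha\ge\frac14$, define
$$\tau=\operatorname{tr}P^m,\qquad\omega=\operatorname{tr}(SP^mS),\qquad v^2=\operatorname{tr}(S\Sigma S).$$
Lemma 1 gives $\tau''\ge c\,\omega$. If $\alpha\ge\frac12$, then $m\le2\alpha$ and hence $v^2\lesssim\omega$.

Let $N$ be a large integer. For $\alpha\ge1$, put $j=\min(\lfloor\alpha\rfloor,n)$. Let $e$ be the sum of the principal minors of $P^N$ of order $n-j$, with $e=1$ if $j=n$, and define
$$\psi=e^2\det P.$$
On $\mathrm{Sym}_+$, we have $e>0$ exactly at the matrices of corank at most $j$.

**Lemma 8 (Admissible lists).** *For large $N$, the following lists are admissible:*

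1. *for $\alpha\le0$: $(\det P)^N$ and the entries of $(\det P)^NP$;*
2. *for $0<\alpha<\frac14$: the preceding list and $\operatorname{tr}P,\dots,\operatorname{tr}P^n$;*
3. *for $\frac14\le\alpha<1$: $\tau$ and the entries of $P^N$;*
4. *for $\alpha\ge1$: $\tau$, $\psi$ and the entries of $P^N$.*

*Moreover, for $\alpha\ge\frac14$,*
$$\|(P^N)''\|+\|(P^N)'\|^2\lesssim\|S\Sigma\|^2\lesssim\omega. \tag{3}$$

The proof is given in Appendix A.

For the rest of this section, let $f$ satisfy the conditions of Theorem 5, and let $z,b$ be as in Lemma 8. Fix a compact set $K\subset\mathrm{Sym}_{++}$, a number $\rho>\max_Kb$, and $\varepsilon>0$. Put $X=\{b\le\rho\}\cap\mathrm{Sym}_+$.

We use the regularized maximum $\mathcal M_\theta(t_1,\dots,t_k)=\mathbb E\max_i(t_i+\theta\zeta_i)$, where the $\zeta_i$ are independent with a smooth even density supported in $[-1,1]$; see [15, Chapter I]. It is smooth, convex and nondecreasing, and it commutes with adding a common number to all arguments. It lies between $\max t_i$ and $\max t_i+\theta$. An argument that is at least $2\theta$ below another can be omitted.

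### 5.2 Sufficiency for $\alpha<\frac14$

The theorem of Greene and Wu [10] implies the following on any Riemannian manifold: the sum of a convex function and a smooth function with positive definite Hessian is a uniform limit of smooth convex functions. By Lemma 1, $\operatorname{tr}P$ has positive definite Hessian in the present range.

Let $\alpha\le0$. Then $\log\det P$ is convex, since its second derivative is $-\operatorname{tr}(S^2)/\alpha$, or zero if $\alpha=0$. Choose a smooth convex $f_1$ within $\varepsilon$ of $f+\varepsilon\operatorname{tr}P+\varepsilon\log\det P$. Since $f$ is bounded above on $X$, we have $f_1\to-\infty$ as $\det P\to0$ in $X$. For a sufficiently negative constant $g$, the convex function $F=\mathcal M_\varepsilon(f_1,g)$ equals $f_1$ on $K$. It equals $g$ near the singular matrices of $X$.

Now let $0<\alpha<\frac14$. For $\sigma\in[0,\infty)^n$, let $\sigma^{(i)}$ be $\sigma$ with its $i$th entry set to zero, and put
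$$\varphi(\sigma)=\max_if\big((\operatorname{diag}\sigma^{(i)})^{1/\alpha}\big).$$
This function is convex, symmetric and nondecreasing in each variable. The hypotheses give $\varphi(\lambda(P)^\alpha)\le f(P)$, with equality for singular $P$.

Let $\varphi_\delta$ be the convolution of $\sigma\mapsto\varphi((\sigma-2\delta\mathbf 1)_+)$ with a radial mollifier of radius $\delta$. It is smooth, convex, symmetric and nondecreasing, and it does not depend on $\sigma_i$ when $\sigma_i\le\delta$. Put $g(P)=\varphi_\delta(\lambda(P)^\alpha)+5\varepsilon$.

A convex, symmetric, nondecreasing function of the singular values of $Y$ is convex in $Y$ [16], so $g$ is $\mathrm{AP}_\alpha$-convex. Also, $g$ extends to a smooth symmetric function of $\lambda\in\mathbb R^n$. By Glaeser's theorem [17], every such function is a smooth function of the first $n$ power sums.

Choose $\delta$ so that $|\varphi_\delta-\varphi|\le\varepsilon$ at $\lambda(P)^\alpha$ for all $P\in X$. Choose a smooth convex $f_1$ within $\varepsilon$ of $f$ on $X\cap\mathrm{Sym}_{++}$. Then $F=\mathcal M_\varepsilon(f_1,g)$ is convex and within $7\varepsilon$ of $f$ there. Again $F=g$ near the singular matrices of $X$.

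In both cases, $g$ is a smooth function of $z$, and $F-g$ agrees on $X\cap\mathrm{Sym}_{++}$ with a function in $C_c^\infty(\mathrm{Sym}_{++})$. The latter is also a smooth function of $z$, because $P=((\det P)^NP)/(\det P)^N$ on its support. Lemma 7 completes the proof in this range.

### 5.3 Sufficiency for $\alpha\ge\frac14$

**Step 1: reduction to continuous boundary values.** We show that $f$ may be assumed bounded above on bounded sets, without changing it on $K$.

*If $m\le n-1$*, no change is needed. Let $\sigma=\lambda(P)^\alpha$ satisfy $\sum_i\sigma_i\le R$. Then $\sigma$ is a convex combination of $\sigma_n\mathbf 1$ and the vectors $\sigma_n\mathbf 1+Re_i$. Convexity in the eigenbasis of $P$ and $(n-1)$-monotonicity give $f(P)\le f((2R)^{1/\alpha}I)$.

*If $m=n$*, put $h=2\eta\|P^\alpha\|-\Gamma_n$, with $\eta>0$ so small that $h<0$ on $K$. This function is convex by Lemma 2. The set $Z=\{\|P^\alpha\|=1,\ \Gamma_n=\eta\}$ is compact in $\mathrm{Sym}_{++}$. Define a convex nondecreasing function $\chi$ by
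$$\chi(\eta s)=s+\max_{P\in Z}f(s^{1/\alpha}P)\quad(s\ge0),\qquad\chi=f(0)\ \text{ on }(-\infty,0].$$
Then $\chi\circ h>f$ at SPD matrices with $\Gamma_n=\eta\|P^\alpha\|$, whereas $\chi\circ h=f(0)\le f$ on $K$. Replace $f$ by $\max(f,\chi\circ h)$ where $\Gamma_n\ge\eta\|P^\alpha\|$, and by $\chi\circ h$ elsewhere. The result is locally convex, hence convex. It is nondecreasing along rays and bounded above on bounded sets.

*If $m>n$*, put $h=2\eta(1+\operatorname{tr}\Sigma)-\Gamma_n$, again with $h<0$ on $K$. Now $\{h\le\eta\}$ is compact in $\mathrm{Sym}_{++}$. For large $M$, the function $h_1=\min_Kf+Mh$ exceeds $f$ on $\{h=\eta\}$. Replace $f$ by $\max(f,h_1)$ on $\{h\le\eta\}$, and by $h_1$ elsewhere.

By Lemma 4, $f$ is now continuous on $\mathrm{Sym}_+$. We finally add $\varepsilon\operatorname{tr}\Sigma$ to $f$, keeping the same name. Near a matrix of corank $k$, we then have
$$f(P)\ge f(\pi P)+\varepsilon\operatorname{tr}\big((P-\pi P)^{2\alpha}\big) \tag{4}$$
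provided that $k=0$, or $k>\alpha$, or $P$ is singular. The second case follows from $m$-monotonicity, and the third from repeated use of Lemma 4.

**Step 2: local patches.**

**Lemma 9.** *Each $P_0\in\mathrm{Sym}_+$ has a bounded, relatively open neighborhood $U$ and a function $g$ on $\overline U$ with the following properties:*

1. *$g$ is a smooth function of $z$;*
2. *$(g+\varepsilon\tau)''\ge0$ on $U\cap\mathrm{Sym}_{++}$;*
3. *$g(P_0)>f(P_0)$, $g\le f+\varepsilon$ on $U$, and $g<f$ on the relative boundary $\partial U$.*

*Proof.* Let $P_0$ have rank $r$ and corank $k=n-r$. In an eigenbasis, write $Y_0=P_0^\alpha=(Z\ \ 0)$ with $Z$ of size $n\times r$. The matrices $W$ with $Z^\top W$ symmetric are normal coordinates on $\mathcal S_r$ at $P_0$. A subgradient gives a linear form $\ell$ with $f[Z+W]\ge f(P_0)+\ell(W)$ for small $W$. Define
$$u(P)=f(P_0)+\ell\big(W(\pi P)\big)\le f(\pi P).$$
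Because of the spectral gap, $u$ is a smooth function of $P^N$ near $P_0$, and $u[Y]$ is smooth near $Y_0$.

We claim that
$$u''=o(1)\,v^2\quad\text{as }P\to P_0,\ \text{uniformly in }S. \tag{5}$$
The geodesic (1) lifts to $Y+tV$ with $Y=P^\alpha$ and $V=SY$, so that $\|V\|=v$ and $Y^\top V$ is symmetric. By compactness, it suffices to show that $u[Y_0+tV]$ has zero second derivative at $t=0$ whenever $Y_0^\top V$ is symmetric.

For such $V$, let $W$ be its first $r$ columns. Then $Z^\top W$ is symmetric, and the upper right block of $V$ vanishes. Hence
$$(Y_0+tV)(Y_0+tV)^\top=(Z+tW)(Z+tW)^\top+t^2(0\oplus V_{22}V_{22}^\top).$$
The differential of the rank-$r$ truncation at $ZZ^\top$ annihilates the last block. Thus $u[Y_0+tV]=f(P_0)+t\ell(W)+O(t^3)$, which proves (5).

Now put
$$w=u-\eta\|P^N-P_0^N\|^2,\qquad U=\{\|P^N-P_0^N\|<r_0\},\qquad g=w+R+\delta,$$
where
$$
R=\begin{cases}
M\operatorname{tr}(P-\pi P),&\alpha<\frac12,\\
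-MD_k,&1\le k\le\alpha,\\
0,&\text{otherwise}.
\end{cases}
$$
The positive constants $\eta,r_0,M,\delta$ are chosen below.

*Property 1.* For $\alpha<\frac12$, we have $\operatorname{tr}(P-\pi P)=\tau-\operatorname{tr}\pi P$. For $1\le k\le\alpha$, we have $D_k=\psi/(e^2\lambda_1\cdots\lambda_r)$, and the denominator is a positive smooth function of $P^N$ near $P_0$.

*Property 2.* If $\alpha\ge\frac12$, then (3), (5) and $v^2\lesssim\omega$ give $w''\ge-(o(1)+C\eta)\omega$. Thus $w+\varepsilon\tau$ is convex on $U$ for small $\eta$ and $r_0$. By Lemma 2, $R$ is convex for every $M$.

If $\alpha<\frac12$, write $S=S_0+S_1$, where $S_1$ is the compression of $S$ to the spectral subspace of the $k$ smallest eigenvalues of $P$. Correspondingly, $\omega=\omega_0+\omega_1$ and $\|S_0\|^2\le C\omega_0$. By (3), the quadratic form $w''$ satisfies $|w''|\le C\omega$, uniformly for $\eta\le1$. Applying (5) to $S_0$ gives
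$$w''\ge-(o(1)+C\eta)\,\omega_0-C\sqrt{\omega_0\omega_1}-C\omega_1.$$
Next apply (2) with $h(x)=x^{1/(2\alpha)}$ near $0$ and $h=0$ near the positive eigenvalues of $P_0^{2\alpha}$. Pairs of small eigenvalues contribute at least $c\,\omega_1$, by the proof of Lemma 1. Mixed pairs have coefficients $o(1)$, since $1/(2\alpha)>1$. Therefore
$$R''\ge M(c\,\omega_1-o(1)\,\omega_0).$$
Since $\varepsilon\tau''\ge c\varepsilon(\omega_0+\omega_1)$, Property 2 follows by choosing first $\eta$ small, then $M$ large, and then $r_0$ small.

*Property 3.* Shrink $r_0$ so that $u\le f+\varepsilon/2$ on $\overline U$. If $\alpha<\frac12$, also arrange that $R\le\varepsilon\operatorname{tr}((P-\pi P)^{2\alpha})$ there. Take $\delta<\min(\varepsilon/2,\eta r_0^2)$. Then $g(P_0)=f(P_0)+\delta$.

If $k=0$ or $k>\alpha$, then (4) gives $u+R\le f$ on $\overline U$, and the property follows.

If $1\le k\le\alpha$, then $g\le u+\delta\le f+\varepsilon$. By (4), we have $w+\delta<f$ at the singular points of $\partial U$. The compact set $\{P\in\partial U:w+\delta\ge f\}$ therefore consists of SPD matrices, and $D_k$ has a positive lower bound on it. In this case $M$ is still free, and a large $M$ gives $g<f$ on $\partial U$. ∎

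**Step 3: gluing.** Choose finitely many patches $(U_i,g_i)$, with centers $P_i$ and $\delta_i=g_i(P_i)-f(P_i)$, such that the open sets $\{P\in U_i:g_i>f+\delta_i/2\}$ cover $X$. Let $\theta=\min_i\delta_i/4$. On the union of these sets, define
$$F(P)=\mathcal M_\theta\big(g_i(P):P\in U_i\big).$$
At a point of $\partial U_i$ in this union, $g_i$ is more than $2\theta$ below another argument, so it can be omitted nearby. Thus $F$ is locally a regularized maximum of a fixed set of patches. It follows that $f\le F\le f+2\varepsilon$, that $F$ is locally a smooth function of $z$, and that $F+\varepsilon\tau=\mathcal M_\theta(g_i+\varepsilon\tau)$ is convex.

Since $z$ contains $P^N$, it is a homeomorphism from $\mathrm{Sym}_+$ onto its image. A partition of unity therefore gives one smooth $\Phi$ with $F+\varepsilon\tau=\Phi\circ z$ on $X$. We apply Lemma 7 and let $\varepsilon\to0$. Since $K$ was arbitrary, this completes the proof of Theorem 5. ∎

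## 6 Implications for Riemannian Optimization

### 6.1 The threshold $\alpha=n$

**Corollary 10.** *For $\alpha\in\mathbb R$, the following are equivalent.*

1. *$\alpha\ge n$.*
2. *Every $\mathrm{AP}_\alpha$-convex function is a locally uniform limit of $\mathrm{AP}_\alpha$-convex polynomials.*
3. *Every $P^\star\in\mathrm{Sym}_{++}$ is the unique and nondegenerate minimizer on $\mathrm{Sym}_{++}$ of some $\mathrm{AP}_\alpha$-convex polynomial.*
4. *Some $\mathrm{AP}_\alpha$-convex $f\in C^\infty(\mathrm{Sym}(n))$ has a strict local minimizer in $\mathrm{Sym}_{++}$.*

*Proof.* Let $\alpha<n$. Every function covered by Proposition 6 is nondecreasing along rays. For $\alpha>0$, this holds because $m\le n$. For $\alpha\le0$, the curve $tP$ with $t\downarrow0$ is an infinite geodesic ray on which the function is bounded above. Thus statements 3 and 4 fail. Statement 2 fails because the convex function $\operatorname{tr}\Sigma-\log\det\Sigma$, or $\|\log P\|^2$ when $\alpha=0$, has a strict minimum at $I$.

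Let $\alpha\ge n$. Statement 2 is part of Theorem 5, and statement 3 implies statement 4. To prove statement 3, let $\mathcal G$ be the convex set of gradients at $P^\star$ of $\mathrm{AP}_\alpha$-convex polynomials. The convex functions $\operatorname{tr}(A\Sigma)-c\log\det\Sigma$, with $A\succeq0$ and $c\ge0$, realize every gradient at $P^\star$. When differentiable convex functions converge to a differentiable limit, their derivatives converge along each geodesic. Hence $\mathcal G$ is dense by statement 2 and, being convex, equals $\mathrm{Sym}(n)$.

Choose a convex polynomial $q$ with $\nabla q(P^\star)=-\nabla\tau(P^\star)$. Then $q+\tau$ is critical at $P^\star$ and has positive definite Riemannian Hessian everywhere. ∎

By [1, Section 4.1], the Riemannian and Euclidean Hessians at a nondegenerate minimizer satisfy $\kappa(H_\alpha)\kappa(H_E)\ge\kappa(P^\star)^{2|\alpha-1|}$. Any geodesically convex polynomial with such a minimizer must therefore satisfy
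$$\kappa(H_\alpha)\,\kappa(H_E)\ge\kappa(P^\star)^{2(n-1)}.$$

### 6.2 Comparison across the AP family

The transfer principle of [1] identifies all the cones of $\mathrm{AP}_\alpha$-convex functions, $\alpha>0$, with the cone of BW-convex functions of $\Sigma$. Let $\mathcal K_\alpha$ be the image of the class in Theorem 5 under this identification.

**Corollary 11.** *The classes $\mathcal K_\alpha$ are constant on each of the intervals $(0,\frac14)$, $[\frac14,1)$, $[1,2),\dots,[n-1,n)$, $[n,\infty)$. They increase strictly from each interval to the next.*

*Proof.* The transfer preserves $k$-monotonicity and boundary invariance, so only strictness needs proof. For nonscalar $A\succeq0$, the function $\operatorname{tr}(A\Sigma)$ is convex and $1$-monotone, but not invariant on singular matrices.

For $1\le k\le n$, the function $\operatorname{tr}P^\alpha-(k+1)\Gamma_k$ is convex by Lemma 2. Along $A\oplus s^{1/\alpha}B$, with $B$ of order at least $k$, its initial slope is $\operatorname{tr}B^\alpha-(k+1)\Gamma_k(B)$. This is nonnegative when the order exceeds $k$, and equals $-1$ for $B=I_k$. The function is thus $(k+1)$-monotone but not $k$-monotone. ∎

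The jump at $\alpha=\frac14$ is already visible for linear objectives. At this value, $\operatorname{tr}(AP)=\operatorname{tr}(A\Sigma^2)$. If $H$ and $J$ are the symmetric and skew parts of $S\Sigma$, then
$$(\operatorname{tr}A\Sigma^2)''=12\operatorname{tr}(AH^2)-4\operatorname{tr}(AJJ^\top).$$
Since $\|H\|^2-\|J\|^2=\operatorname{tr}(S\Sigma S\Sigma)\ge0$, the function is convex whenever $A\succ0$ and $\kappa(A)\le3$. For $0<\alpha<\frac14$, Proposition 6 forces $A$ to be scalar.

Some restriction on $A$ is needed even at $\alpha=\frac14$. The second derivative equals $-1152$ for
$$\Sigma=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad S=\begin{pmatrix}20&8\\8&5\end{pmatrix},\qquad A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Thus the BW-convexity of $\operatorname{tr}(\Sigma A\Sigma)$ for all $A\succeq0$, stated in [3, Proposition 1] and assumed in the examples of [1, Section 6], does not hold.

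### 6.3 Example: least-squares objectives

For standard objectives, geodesic convexity can fail very close to the minimizer.

**Proposition 12.** *Let $f\in C^1(\mathrm{Sym}(n))$ be strongly convex in the Euclidean sense, with minimizer in $\mathrm{Sym}_{++}$. Let $c_2$ be its minimum over the matrices in $\mathrm{Sym}_+$ of rank at most $n-2$. For every $\alpha\in\mathbb R$ and $c>c_2$, there is an $\mathrm{AP}_\alpha$-geodesic segment in $\{f<c\}$ along which $f$ is not convex.*

*Proof.* Suppose otherwise. Let $P_0$ attain $c_2$, and put $G=\nabla f(P_0)$. Stationarity under congruences gives $GP_0=0$.

Let $\alpha>0$. For small $y$, the monotonicity argument of Lemma 4 uses only geodesics near $P_0$. Since $\dim\ker P_0\ge2$, it gives $f(P_0+t\xi\xi^\top)\ge f(P_0)$ for $\xi\in\ker P_0$ and small $t>0$.

Let $\alpha\le0$, and let $B$ be supported and positive definite on $\ker P_0$. Then $P_0+tB$, $t\downarrow0$, is an infinite geodesic ray on which $f$ is bounded and eventually convex. Hence $f(P_0+tB)\ge f(P_0)$ for small $t$.

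In both cases $G\succeq0$. Euclidean convexity now gives $f(P)\ge f(P_0)+\operatorname{tr}(GP)\ge f(P_0)$ on $\mathrm{Sym}_+$, which contradicts the uniqueness of the minimizer. ∎

For $f=\frac12\|P-P^\star\|^2$, we have $c_2=\frac12(\lambda_{n-1}(P^\star)^2+\lambda_n(P^\star)^2)$. In the steepest descent experiment of [1, Section 7.1] with $n=50$ and $\kappa(P^\star)=10^4$, this level is about $1.2\times10^{-8}$. The fast convergence observed there for $\alpha=1$ is therefore not explained by geodesic convexity on the initial sublevel set.

## 7 Conclusion

We classified the limits of geodesically convex polynomials for every Alpha-Procrustes metric. For positive $\alpha$, a boundary symmetry constraint disappears at $\alpha=\frac14$, and one monotonicity constraint disappears at each of $\alpha=1,\dots,n$. A polynomial with an isolated SPD minimizer can be geodesically convex only after the last of these thresholds, so never under the BW or $\mathrm{AP}_1$ metric. Our construction gives no useful bound on the degree, and the rate of approximation remains open.

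## Appendix A: Proof of Lemma 8

*Cases 1 and 2.* Take $b=1+\operatorname{tr}P$, so that $b''\ge c\lambda_n\|S\|^2$ by Lemma 1. The divided-difference formulas give $\|P''\|+\|P'\|^2\lesssim\lambda_n^{-N_0}\|S\|^2$ for some $N_0$. Each polynomial $z_i$ in the first list therefore satisfies
$$|z_i''|+(z_i')^2\lesssim\lambda_n^{N-2-N_0}\|S\|^2\lesssim b''$$
once $N\ge N_0+3$. For $k>\alpha>0$, we have $(\operatorname{tr}P^k)'=\frac k\alpha\operatorname{tr}(P^kS)$. The Cauchy–Schwarz inequality and Lemma 1 give
$$|(\operatorname{tr}P^k)''|+\big((\operatorname{tr}P^k)'\big)^2\lesssim\operatorname{tr}(SP^kS). \tag{6}$$
In Case 2, the right side is $\lesssim\operatorname{tr}(SPS)\lesssim b''$.

*Estimate (3) and Case 3.* Write $P^N=\Sigma^\gamma$ with $\gamma\ge2$, and let $\Sigma=\operatorname{diag}(x)$. The first and second divided differences of $x^\gamma$ are $\lesssim1$, and $\|\Sigma'\|\le2\|S\Sigma\|$. It remains to bound the term that is linear in $\Sigma''=2S\Sigma S$. The first divided difference at $(x_i,x_l)$ is $\lesssim\max(x_i,x_l)$, and
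$$\max(x_i,x_l)\,|(S\Sigma S)_{il}|\le\|(S\Sigma)^2\|\le\|S\Sigma\|^2.$$
Finally, $\|S\Sigma\|^2=\operatorname{tr}(SP^{4\alpha}S)\lesssim\omega$ because $m\le4\alpha$. This proves (3). Together with (6), it proves Case 3 with $b=1+\tau$.

*Case 4.* We first show that
$$\psi''+c(\psi')^2\le Cv^2\qquad\text{when }\lambda_1\le1. \tag{7}$$
Take $P$ diagonal and put $D=\det P$. Let $a$ be the mean of the last $j$ diagonal entries of $S$, and let $s$ be the sum of the others. We have $|S_{ii}|\le v/\lambda_i^\alpha$. If $j<n$, then also $e\le C\lambda_{n-j}^N\le C\lambda_{n-j}^\alpha$. Hence $e|s|\le Cv$. By (3), $|e'|\le Cv$ and $|e''|\le Cv^2$.

Define
$$\Delta=\operatorname{tr}S^2-\frac{j^2a^2}{\alpha}\ \ge\ \sum_{i>n-j}(S_{ii}-a)^2+j\Big(1-\frac j\alpha\Big)a^2\ \ge\ 0.$$
We claim that $D|a|\le C(D\sqrt\Delta+v)$. This is immediate if $j<\alpha$. If $j=\alpha$, it follows from $|a|\le\sqrt\Delta+v/\lambda_{n-j+1}^{\,j}$ and $D\le\lambda_{n-j+1}^{\,j}$.

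Since $\det P(t)=D\det(I+tS)^{1/\alpha}$,
$$D'=\frac{D(ja+s)}\alpha,\qquad D''=-\frac{D\Delta}\alpha+\frac{D(2jas+s^2)}{\alpha^2}.$$
The product rule for $\psi=e^2D$ and the preceding bounds now give
$$|\psi'|\le C\big(\sqrt{\psi\Delta}+v\big),\qquad\psi''\le-\frac{\psi\Delta}\alpha+C\big(v\sqrt{\psi\Delta}+v^2\big).$$
Young's inequality yields (7).

The polynomial $\psi$ is homogeneous, and $v^2\lesssim\tau''$. Rescaling (7) therefore gives a weight $\Omega=C(1+\|P\|)^L$ such that
$$\psi''+(\psi')^2/\Omega\le\Omega\,\tau''$$
for all $P$ and $S$. For large integers $M$ and $L_1$, the polynomial $b=M(1+\tau)^{L_1}-\psi$ satisfies $b\ge1+\tau$ and $b''\ge(2\Omega+1)\tau''-\psi''$. Hence
$$b''\ge\tau''+|\psi''|,\qquad b''\ge(\psi')^2/\Omega.$$
Together with (3) and (6), this proves admissibility. ∎
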